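# A Short Proof That Shared Optimizations Can Be Priced Truthfully

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When several users of a cloud data service benefit from one index or view, the provider must decide whom to serve and how to split the cost. Upadhyaya, Balazinska, and Suciu designed an online mechanism for this problem, Add$^{On}$. Their main result is that it recovers its cost and is truthful in the model-free sense: honest bidding maximizes a user's worst-case utility over future bids.

We give a short, complete proof in their model, where a user has one identity, cannot declare a start before she enters, and treats bids that have not yet started as unknown. The proof rests on one observation. If a lie is profitable when no further bids come, then the group with which the liar ends up sharing the cost could have formed at once, with her bidding honestly.

One more step gives the same guarantees for their mechanisms for substitutable optimizations, provided that ties are broken independently of the bids.

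## 1. INTRODUCTION

An optimization in a shared database is built once and used by many. For a fixed population of users, the Shapley Value Mechanism [7] prices it truthfully: it serves the largest group whose members all accept an equal share of the cost. Cloud users, however, arrive and depart. They can misreport when they need an optimization as well as how much it is worth.

Upadhyaya, Balazinska, and Suciu [9] address this with the Add$^{On}$ Mechanism. They sketch its truthfulness in three steps. First, a user's worst future is the one without new bids. Second, in that future the online mechanism collapses to one offline round. Third, the offline round is truthful. The first step needs an induction comparing runs under different futures, and the second does not cover a user who delays her start (Section 7.1). The proofs of cost-recovery and of the results on substitutable optimizations are deferred to a technical report.

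In this paper, we keep their idea of testing a lie against the future without new bids, and replace all three steps by a single comparison. We take the group that the liar belongs to when she pays, and check that it could already afford the optimization when the lie began.

We make two contributions, both for the single-identity model and the timing conventions of Section 3.

First, we prove that Add$^{On}$ is cost-recovering and model-free truthful (Section 5). This includes Proposition 1 of [9] and covers false values, late starts, false departures, and revised bids. The only ingredient is a two-sentence lemma about the Shapley loop (Section 4). In particular, truthfulness of the offline mechanism is a special case of the result and is not used in its proof.

Second, we extend the argument to Subst$^{On}$ and Subst$^{Off}$, with bid-independent tie-breaking (Section 6). The truthfulness claim of [9] for these mechanisms assumes that users do not know each other's valuations. Our proof lets a user see all past and current bids, so Subst$^{Off}$ is truthful in dominant strategies.

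## 2. MOTIVATING EXAMPLE

An index costs 120, and there are two time-slots. Ann bids 70 for slot 1. Bob bids 20 for slot 1 and 45 for slot 2. Carol's true values for the two slots are 10 and 50.

Suppose that Carol hides until slot 2 and nobody else arrives. Ann and Bob are admitted in slot 1 at a share of 60. Carol joins in slot 2, the share falls to 40, and her utility is 10.

Now consider the final group, {Ann, Bob, Carol}, as it stood in slot 1. The members' remaining values were 70, 65, and 60, all above 40. An honest Carol would therefore have been admitted in slot 1 at a share of 40, which no later arrival could raise. Her utility would have been at least 20. The proof in Section 5 is this calculation in general form.

## 3. THE MECHANISM DESIGN SETTING

We recall the model of [9]. There are finitely many users, and time-slots $1,\dots,z$. Additive optimizations are priced separately, so until Section 6 we fix one optimization, with cost $C>0$.

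**Values.** User $i$ enters at slot $s_i$. She obtains a value $v_i(\tau)\ge 0$ in each slot $\tau\in[s_i,e_i]$ in which she is serviced, and no value in other slots. Her utility is the value she obtains minus her payment.

**Bids.** A bid declares a start, an end, and a nonnegative value for each slot of that interval. The truthful bid is $(s_i,e_i,v_i)$, placed on entry and never revised. Bids cannot be retroactive. They may be revised upwards, and extended, until they expire. When user $k$'s bid expires, at a slot that we denote $\ell_k$, she pays and leaves. Her *residual bid* at slot $\tau$ is the sum of the values that she currently declares for slots $\tau,\dots,z$. It is 0 before her declared start.

**Timing.** In [9], $s_i$ is the slot at which a user enters the system, and the mechanism treats a user as unseen until her declared start. We make the two corresponding conventions explicit:

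1. A user cannot declare a start earlier than $s_i$.
2. The *future* at slot $t$ consists of the other users' bids that start after $t$, together with all revisions that other users make after $t$.

The result is false without either convention (Section 7.2). We call the future with no such bids or revisions *quiet*, and denote it $F_0$.

**Properties.** A mechanism is *cost-recovering* if, for all bids, the total payment is at least the cost of what it implements.

To define truthfulness, fix a user $i$, a slot $t\in[s_i,e_i]$, and the other users' bids up to and including slot $t$. If $t>s_i$, suppose that $i$ has been truthful so far. A *deviation* $d$ is any way for her to bid from slot $t$ on, possibly adaptive. Let $U(d,F)$ be her utility under $d$ in the future $F$. We count value only from slot $t$ on, since earlier value depends on neither $d$ nor $F$.

DEFINITION 1 ([9]). *A mechanism is* model-free truthful *if, in every such situation and for every deviation $d$,*
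$$\inf_F U(\mathrm{truth},F)\ \ge\ \inf_F U(d,F).$$

We prove the following inequality, which implies Definition 1 because $F_0$ is one of the futures:

$$U(\mathrm{truth},F)\ \ge\ U(d,F_0)\qquad\text{for all } d \text{ and } F. \tag{1}$$

Inequality (1) also covers a user who cannot see some bids up to slot $t$, or who commits to her bid before entering: take the infimum over the unseen bids on both sides.

| Symbol | Meaning |
|---|---|
| $x_k(\tau)$ | Effective bid of user $k$ at slot $\tau$ |
| $CS(\tau)$ | Users admitted up to slot $\tau$, including those who have left |
| $p(\tau)$ | Cost-share $C/\lvert CS(\tau)\rvert$ |
| $a_k,\ \ell_k$ | Slots at which $k$ is admitted and leaves |
| $W$ | User $i$'s remaining true value, $\sum_{\tau\ge t}v_i(\tau)$ |

Table 1: Notation.

## 4. A LEMMA FOR STATIC COLLABORATIONS

Given bids $x_k\in[0,\infty]$, call a nonempty set $S$ of users *affordable* if $x_k\ge C/|S|$ for all $k\in S$.

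> **Mechanism 1: Shapley Value Mechanism [7].**
> Start with the set $T$ of all users. While some members of $T$ bid less than $C/|T|$, delete them. Return $T$.

The following fact is standard.

LEMMA 1. *The output of Mechanism 1 is empty or affordable, and it contains every affordable set.*

PROOF. The first claim is the stopping condition. For the second, if $T$ contains an affordable set $S$, then $C/|T|\le C/|S|$, so the next round deletes no member of $S$. □

## 5. A PROOF FOR DYNAMIC COLLABORATIONS

### 5.1 Add$^{On}$ Mechanism

> **Mechanism 2: Add$^{On}$ [9].**
> Let $CS(0)=\emptyset$. In each slot $\tau=1,\dots,z$:
> 1. Set the *effective bid* $x_k(\tau)$ to $\infty$ if $k\in CS(\tau-1)$, and to $k$'s residual bid otherwise.
> 2. Let $CS(\tau)$ be the output of Mechanism 1 on these bids.
> 3. Service the members of $CS(\tau)$ who have not left. Those leaving in this slot pay $p(\tau)=C/|CS(\tau)|$.
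>
> Users who are never admitted to $CS$ pay nothing. The optimization is implemented when $CS$ first becomes nonempty.

The members of $CS(\tau-1)$ bid $\infty$, so they are never deleted. Hence *the set $CS$ only grows and the share $p$ only falls*. Let $a_k$ be the slot at which user $k$ is first admitted. Her residual bid at that slot covers the share. It is therefore positive, which gives $a_k\le\ell_k$, and

$$x_k(a_k)\ \ge\ p(a_k)\ \ge\ p(\ell_k)\ \ge\ p(z). \tag{2}$$

### 5.2 Properties

PROPOSITION 1. *In the setting of Section 3, Add$^{On}$ is cost-recovering and satisfies (1). In particular, it is model-free truthful.*

PROOF. *Cost-recovery.* By (2), each member of $CS(z)$ pays at least $C/|CS(z)|$.

*Truthfulness.* Compare the *honest run* $(\mathrm{truth},F)$ with the *deviating run* $(d,F_0)$. They agree before slot $t$, and they agree on the other users' effective bids at slot $t$. Let $y_k$ be $k$'s effective bid at slot $t$ in the honest run, and let $W=\sum_{\tau\ge t}v_i(\tau)$. Thus $y_i=\infty$ if $i\in CS(t-1)$, and $y_i=W$ otherwise.

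*Case 1: in the deviating run, $i$ is admitted and pays some $q\le y_i$.* Let $S$ be the set $CS(\ell_i)$ of that run, so that $q=C/|S|$. We claim that $y_k\ge q$ for every $k\in S$. This holds for $i$ by assumption, and for $k\in CS(t-1)$ because $y_k=\infty$. Any other $k\in S$ was admitted at a slot in $[t,\ell_i]$, with a residual bid at least the share at that slot, and hence at least $q$. The future is quiet, so her bid had already started at $t$ and was not revised afterwards. Her residual bid at $t$ was therefore no smaller, which proves the claim.

So $S$ is affordable at slot $t$ of the honest run. By Lemma 1, that run has $CS(t)\supseteq S$. User $i$ thus collects all of $W$ and pays at most $q$, giving
$$U(\mathrm{truth},F)\ \ge\ W-q\ \ge\ U(d,F_0).$$

*Case 2: otherwise.* Then $i\notin CS(t-1)$ and $y_i=W$. In the deviating run she is either never admitted or pays more than $W$, so $U(d,F_0)\le0$. In the honest run she is either never admitted, or collects $x_i(a_i)$ and pays $p(\ell_i)$. By (2), $U(\mathrm{truth},F)\ge0$. □

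For several additive optimizations, sum (1) and the cost bound over the optimizations. When $z=1$, the only future is $F_0$ and (1) is dominant-strategy truthfulness. This gives the corresponding results for Mechanism 1 and for Add$^{Off}$, which runs it once per optimization.

## 6. A PROOF FOR SUBSTITUTABLE OPTIMIZATIONS

There are now finitely many optimizations $j$, with costs $C_j>0$. User $i$ has a set $J_i$ of substitutes, and obtains $v_i(\tau)$ in slot $\tau$ if she has access to any of them. A bid also declares such a set, possibly falsely.

### 6.1 Subst$^{Off}$ Mechanism

> **Mechanism 3: Subst$^{Off}$ [9].**
> Given bids $x_{kj}$, repeat the following phase. Run Mechanism 1 on the remaining users for each remaining optimization, and stop if all outputs are empty. Otherwise, choose the optimization whose nonempty output has the lowest share, grant it to that output, and remove the optimization and those users.

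We assume that ties are *bid-independent*: for each slot and each value of the share, tied optimizations are taken in an order fixed in advance. This includes the random choice used in Example 7 of [9], taken to be uniform. To see this, draw the orders independently and uniformly in advance. The set of optimizations tied at a given share only shrinks from phase to phase, so each choice is uniform in that set. Our results hold for every draw, and hence in expectation.

An *offer* is a pair $(j,S)$ with $S$ a nonempty set of users. Its *price* is $C_j/|S|$, and it is *affordable* if $x_{kj}\ge C_j/|S|$ for all $k\in S$. Two offers *conflict* if they share their optimization or a user. List all offers by increasing price, resolving ties by the tie-breaking order and then in any fixed way. This list does not depend on the bids, and is used only in the analysis.

LEMMA 2. *Subst$^{Off}$ has the same outcome as a single pass through the list that accepts each affordable offer conflicting with no previously accepted offer.*

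PROOF. Call an offer *open* if it is affordable and conflicts with no offer chosen so far. By Lemma 1, if $j$ has an open offer, then Mechanism 1 returns its unique cheapest one. Each phase thus chooses the first open offer in the list, and the mechanism stops when there is none. An offer that is not open never becomes open, so the choices move through the list in order. □

### 6.2 Subst$^{On}$ Mechanism

> **Mechanism 4: Subst$^{On}$ [9].**
> In each slot $\tau$, run Subst$^{Off}$ on the following effective bids. A user already admitted to $j$ bids $\infty$ for $j$ and 0 for everything else. Any other user bids her residual bid for each optimization in her declared set, and 0 for the rest.
>
> Let $CS_j(\tau)$ be the set granted $j$. Its members are serviced until they leave, and those leaving at $\tau$ pay $C_j/|CS_j(\tau)|$. Users who are never admitted pay nothing.

In every later slot, the users admitted to $j$ cannot be taken by another optimization, and they form an affordable set for $j$. So $j$ is chosen again and, by Lemma 1, keeps them all. Hence *the sets $CS_j$ are pairwise disjoint and only grow*, and (2) holds for each $j$ separately.

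PROPOSITION 2. *In the setting of Section 3, with bid-independent ties, Subst$^{On}$ is cost-recovering and satisfies (1), even when $J_i$ may be misreported. In particular, it is model-free truthful, and Subst$^{Off}$ is cost-recovering and truthful in dominant strategies.*

PROOF. Cost-recovery follows from (2) for each $j$. For (1), define the two runs and $W$ as before, and let $y_{kj}$ be the effective bids at slot $t$ of the honest run. An honest user has positive effective bids only on $J_i$, so she can be admitted only to a member of $J_i$.

*Case 1: in the deviating run, $i$ is admitted to some $j$ and pays $q\le y_{ij}$.* Let $S$ be the set $CS_j(\ell_i)$ of that run. The offer $D=(j,S)$ has price $q$, and it is affordable under $y$ for the same reason as before. Indeed, each member other than $i$ either was admitted to $j$ before $t$, or was admitted to $j$ in $[t,\ell_i]$ with a residual bid of at least $q$, which was no smaller at $t$.

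Now compare the passes of Lemma 2 that the two runs make at slot $t$. Suppose that the deviating pass accepts an offer $(j',S')$ that conflicts with $D$. Since the sets $CS_j$ are disjoint and only grow, $j'=j$ and $S'\subseteq S$. That offer is thus either $D$ or strictly more expensive. So *before reaching $D$, the deviating pass accepts nothing that conflicts with $D$*, and in particular nothing that contains $i$.

If the honest pass also accepts nothing containing $i$ before $D$, then the two passes make identical decisions before $D$, because the other users' bids are identical. The honest pass then reaches $D$ without a conflict and accepts it. Either way, the honest pass serves $i$ at a price of at most $q$. Hence $U(\mathrm{truth},F)\ge W-q\ge U(d,F_0)$.

*Case 2: otherwise.* Then $i$ was not admitted before $t$. In the deviating run she is never admitted, or is admitted outside $J_i$, or pays more than $W$. So $U(d,F_0)\le0$, while $U(\mathrm{truth},F)\ge0$ by (2).

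Finally, Subst$^{Off}$ is the case $z=1$. □

## 7. DISCUSSION

### 7.1 Comparison with the Published Argument

Two examples, both with $C=100$, show the work that remains in the three-step sketch of [9].

EXAMPLE 1. *The quiet future need not be the worst one for a liar. A lone user with true type $(1,2,[0,10])$ bids $(1,2,[0,60])$. Her utility is 0 in the quiet future, but $-40$ if the bid $(2,2,[60])$ arrives.*

EXAMPLE 2. *The quiet future does not reduce the game to one offline round. Let the only other bid be $(1,2,[30,30])$. In a single round at slot 1, user $i$ either pays 50 or is not serviced. By waiting and bidding $(2,2,[120])$, she is serviced alone and pays 100.*

Neither example contradicts the result. To complete the sketch, however, one must restrict the first step to honest bids and prove it by induction over slots. One must then treat late starts and revisions separately, and establish offline truthfulness. The proof of Proposition 1 needs none of this. It never identifies a worst future, and it uses only the group and the price with which a deviation ends.

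### 7.2 The Timing Conventions

Both conventions of Section 3 are needed. Again let $C=100$.

For the first, let the other user bid $(1,1,[60])$, and let user $i$ have type $(2,2,[60])$. Honesty gives her 0 in the quiet future. If she could declare $(1,2,[0,60])$, she would be guaranteed 10. A user who really is present in slot 1 has type $(1,2,[0,60])$, and Proposition 1 applies to her.

For the second, we use the numbers of Example 4 in [9]. Suppose that the bids $(1,1,[101])$, $(2,2,[26])$, and $(2,2,[26])$ were all known and binding at slot 1. A user of type $(1,3,[16,16,16])$ would get 7 by honesty if nothing else arrived. By bidding 17 per slot, she would be guaranteed 23.

## 8. RELATED WORK

The closest work is [9], which is the source of the model, the mechanisms, the notion of truthfulness used here, and the idea of examining the quiet future. We know of no simpler treatment of its online mechanisms. We have not seen its accompanying technical report, so our comparison is with the published argument.

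Mechanism 1 and the fact in Lemma 1 come from the theory of Moulin and Shenker [7]. Parkes [8] surveys online mechanisms, including the standard assumption that users cannot report early arrivals.

Section 6 uses two older ideas. Forming equal-sharing groups greedily, best share first, goes back to Farrell and Scotchmer [4]; see also the top coalitions of Banerjee, Konishi, and Sönmez [1]. The idea that a user cannot affect an ascending-price process before she is served appears in the set-cover mechanism of Devanur, Mihail, and Vazirani [3], and is related to the acyclic mechanisms of Mehta, Roughgarden, and Sundararajan [6]. Our addition is the step that carries the liar's final group back to the slot where the lie begins.

Brenner and Schäfer [2] characterize group-strategyproof online cost sharing when decisions must be made irrevocably on arrival. Zhang *et al.* [10] study cost shares that reward early arrival. In contrast, Add$^{On}$ may admit a user long after she arrives. Multiple identities are a separate question, considered in [9] and by Mazorra [5], and we make no claim about them.

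## 9. CONCLUSIONS

We gave a self-contained proof that Add$^{On}$ is cost-recovering and model-free truthful, for single-identity users under the timing conventions of Section 3. When no new bids come, the group formed through a profitable lie was affordable from the start, and the Shapley loop never breaks up an affordable group. With bid-independent ties, viewing Subst$^{Off}$ as one pass through a fixed list carries the same argument over to substitutable optimizations.
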